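\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\operatorname{E}}
\newcommand{\la}{\bm\lambda}
\newcommand{\hl}{\widehat{\bm\lambda}}
\newcommand{\X}{\bm X}
\newcommand{\Xb}{\bar{\bm X}}
\newcommand{\I}{\mathbf I_d}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Chi-Squared Limit\\ for Distributed Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed empirical likelihood computes the Lagrange multiplier through several rounds of communication among $K$ machines, each holding $n$ observations. The main theorem of Wang, Du and Sheng states that, under finite moment conditions, $\lfloor\log K/\log n\rfloor+1$ rounds make the error in the multiplier negligible and the log-likelihood ratio statistic asymptotically chi-squared. We give a short, self-contained proof under the same hypotheses. Each local minimization is written as a fixed point equation. Averaging these equations shows that the contraction factor of a round is at most three times the mean square of their Lipschitz constants, which is $O_p(n^{-1})$ by a variance calculation. No convergence theorem from distributed optimization or empirical likelihood is used. The argument also avoids the uniform rate for the local Hessians used in the original proof, which can fail under the stated moment conditions. As a by-product, a single round suffices when the algorithm starts from zero.
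\end{abstract}

\noindent\textbf{Keywords:} asymptotic distribution, distributed inference, empirical likelihood, finite moments, fixed point

\section{Introduction}\label{sec:intro}

Empirical likelihood (EL), due to \citet{owen1988,owen1990}, provides likelihood ratio tests and confidence regions without a parametric model. Its basic result is that the log-likelihood ratio statistic for a mean has a chi-squared limit. See \citet{qin1994} for the extension to estimating equations and \citet{owen2001} for a general account.

Evaluating the statistic requires a Lagrange multiplier that depends on the whole sample. This is an obstacle when the sample is spread over many machines, and several versions of EL have been designed for that setting \citep{jaeger2020,ma2020,zhou2023}. The distributed empirical likelihood (DEL) method of \citet{wang2024} approximates the multiplier by repeatedly averaging the minimizers of gradient-corrected local objectives. This iteration is the unregularized DANE algorithm of \citet{shamir2014}, and it is closely related to the surrogate likelihood of \citet{jordan2019}. The main result of \citet{wang2024}, their Theorem~2, gives the chi-squared limit after a bounded number of rounds, while the number of machines $K$ grows polynomially in the local sample size $n$.

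The original proof establishes three properties of the objectives with the help of four auxiliary lemmas. They are strong convexity, Lipschitz continuity of the Hessian, and a bound of order $\sqrt{\log K/n}$ on the largest difference between a local Hessian and the global one. It then appeals to the contraction analysis of \citet{fan2023} and to Owen's theorem. The third property is obtained by applying a sub-Gaussian tail bound to averages that are only asymptotically normal, and it need not hold under the assumed moments (Appendix~\ref{app:example}). Recently, \citet{lv2026} studied the same iteration for rank regression on heterogeneous machines. That work has bounded scores and uses logarithmically many rounds, so it does not cover the theorem considered here.

Our proof starts from the fixed point form of the local problems. After standardization, one gradient step on machine $i$ is a map with a small Lipschitz constant $\eps_i$. One inequality shows that the local minimizer exists and bounds its error. A second shows that averaging multiplies the current error by at most $3K^{-1}\sum_i\eps_i^2$. A rate is therefore needed only for a mean square, and four moments supply it. The largest $\eps_i$ merely has to stay below $1/3$. The same Lipschitz bound yields the expansion of the full-sample multiplier, so Owen's theorem is not needed either. Apart from Taylor's formula and elementary inequalities, we use only Banach's fixed point theorem and the central limit theorem.

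Several of the ideas have earlier sources. That averaging squares the contraction factor was shown by \citet[Lemma~1]{shamir2014} for quadratic objectives and by \citet[Section~3]{fan2023} for objectives with a Lipschitz Hessian, both in terms of the largest Hessian difference. Mean square Hessian differences were used for proximal methods by \citet{khaled2023} and for regularized DANE by \citet{jiang2024}. The fixed point form is the usual device for proving the inverse function theorem, and our final quadratic expansion is that of \citet{owen1990}. What we add is the direct estimate in Lemma~\ref{lem:round} and its combination with the finite moment bounds in Lemma~\ref{lem:hessian}.

Section~\ref{sec:DEL} recalls the algorithm and states the two lemmas and the theorem. Section~\ref{sec:byz} records the consequence for Byzantine failures, and Section~\ref{sec:disc} discusses the role of the assumptions. All proofs are given in Appendix~\ref{app:proofs}.

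\section{Distributed Empirical Likelihood Without Byzantine Failures}\label{sec:DEL}

Let $\X_{i,j}\in\mathbb R^d$ be observation $j$ on machine $i$, for $1\le i\le K$ and $1\le j\le n$, and put $N=nK$. The observations are independent and have a common fixed distribution with mean $\bm\mu_0$ and covariance matrix $\mathbf\Sigma$. Limits are taken as $n\to\infty$, and $K$ may depend on $n$. The assumptions of \citet{wang2024} are that, for some $\beta\ge4$,
\begin{equation}\label{eq:cond}
\mathbf\Sigma\ \text{is positive definite},\qquad \E\|\X_{1,1}\|^\beta<\infty,\qquad K=O(N^{1-2/\beta}).
\end{equation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\B(\bm\alpha,r)$ for the closed ball with center $\bm\alpha$ and radius $r$.

The local and global objectives at $\bm\mu_0$ are the convex functions
\[
g_i(\la)=-\frac1n\sum_{j=1}^n\log\left[1+\la^\top(\X_{i,j}-\bm\mu_0)\right],\qquad g(\la)=\frac1K\sum_{i=1}^Kg_i(\la),
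\]
where $g_i(\la)=+\infty$ unless all of its logarithms have positive arguments. The full-sample Lagrange multiplier is $\hl^*=\arg\min_{\la}g(\la)$. Algorithm~\ref{alg} approximates it by $\hl_T$, and the DEL statistic is
\[
\ell_{DEL}(\bm\mu_0)=2\sum_{i=1}^K\sum_{j=1}^n\log\left[1+\hl_T^\top(\X_{i,j}-\bm\mu_0)\right]=-2Ng(\hl_T).
\]
We shall show that, with probability tending to $1$, all the minimizers involved exist and are unique. Any quantity left undefined on the remaining event is set to zero.

\begin{algorithm}[htbp]
\caption{The DEL iteration of \citet{wang2024}}\label{alg}
\begin{algorithmic}[1]
\Require A starting point $\hl_0$, which may depend on the data, and an integer $T\ge1$.
\For{$t=0,\ldots,T-1$}
\State Average the local gradients to obtain $\nabla g(\hl_t)$.
\State On each machine $i$, find $\hl_{t+1}^{(i)}=\arg\min_{\la}\big\{g_i(\la)+[\nabla g(\hl_t)-\nabla g_i(\hl_t)]^\top\la\big\}$.
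\State Put $\hl_{t+1}=K^{-1}\sum_{i=1}^K\hl_{t+1}^{(i)}$.
\EndFor
\Ensure $\hl_T$.
\end{algorithmic}
\end{algorithm}

Replace $\X_{i,j}$ by $\mathbf\Sigma^{-1/2}(\X_{i,j}-\bm\mu_0)$ and every multiplier $\la$ by $\mathbf\Sigma^{1/2}\la$. This preserves $g$, the objectives in Algorithm~\ref{alg} and the statistic, and it changes norms by bounded factors. Hence \emph{we assume in the lemmas and proofs that $\bm\mu_0=\bm0$ and $\mathbf\Sigma=\I$.} The first lemma says that the local Hessians are then close to the identity.

\begin{lemma}\label{lem:hessian}
Assume \eqref{eq:cond}, and let $r\ge0$ be a random radius with $r=O_p(n^{-1/2})$. There are nonnegative random variables $\eps_1,\ldots,\eps_K$ with the following properties.

(a) (Hessian bound) With probability tending to $1$, every $g_i$ is finite on $\B(\bm0,r)$ and satisfies $\|\nabla^2g_i(\la)-\I\|\le\eps_i$ there.

(b) (Maximum) $\max_i\eps_i=o_p(1)$.

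(c) (Mean square) $K^{-1}\sum_{i=1}^K\eps_i^2=O_p(n^{-1})$.
\end{lemma}

Parts (a) and (b) imply that, with probability tending to $1$,
\begin{equation}\label{eq:H}
g_i(\la)<\infty\quad\text{and}\quad\|\nabla^2g_i(\la)-\I\|\le\eps_i\le\tfrac13\qquad\text{for all $i$ and all }\la\in\B(\bm0,r).
\end{equation}
Part (c) determines the speed of the algorithm through the next lemma, which is deterministic.

\begin{lemma}\label{lem:round}
Suppose that \eqref{eq:H} holds, that $\hl^*$ minimizes $g$, and that $\|\hl^*\|+\|\hl_t-\hl^*\|\le r$. Then every $\hl^{(i)}_{t+1}$ exists and is unique, and
\[
\|\hl_{t+1}-\hl^*\|\le q\,\|\hl_t-\hl^*\|,\qquad\text{where}\quad q=\frac3K\sum_{i=1}^K\eps_i^2\le\frac13.
\]
\end{lemma}

Together, the two lemmas give Theorem~2 of \citet{wang2024}.

\begin{theorem}\label{thm:DEL}
Assume \eqref{eq:cond}, $\|\hl_0-\hl^*\|=O_p(n^{-1/2})$ and $T\ge\lfloor\log K/\log n\rfloor+1$. Then

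(a) $\|\hl_T-\hl^*\|=o_p(N^{-1/2})$;

(b) $\ell_{DEL}(\bm\mu_0)$ converges in distribution to $\chi^2_{(d)}$.
\end{theorem}

The number of rounds may depend on $n$ and need not be bounded. The theorem uses only $q=o_p(n^{-1/2})$, whereas Lemma~\ref{lem:hessian} gives $q=O_p(n^{-1})$. Fewer rounds are therefore enough.

\begin{corollary}\label{cor:rounds}
In Theorem~\ref{thm:DEL}, the condition on $T$ can be replaced by either of the following:

(i) $T\ge1$ is fixed and $K=o(n^{2T})$;

(ii) $T\ge1$ and $\hl_0=\bm0$.
\end{corollary}

\section{Distributed Empirical Likelihood With Byzantine Failures}\label{sec:byz}

Suppose now that only the machines in an unknown nonrandom set $\mathcal S^*$ follow the model and the algorithm of Section~\ref{sec:DEL}. \citet{wang2024} estimate this set by a set $\mathcal S$ and run Algorithm~\ref{alg} on the selected machines. Denote the output by $\hl_{\mathcal ST}$ and the resulting statistic by $\ell_{DEL_{\mathcal S}}(\bm\mu_0)$, and let $\hl_{\mathcal S^*}$ minimize $\sum_{i\in\mathcal S^*}g_i$. As in their Theorem~5, the main theorem carries over whenever the selection is consistent.

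\begin{corollary}\label{cor:byz}
Assume \eqref{eq:cond} for the distribution of the observations in $\mathcal S^*$. Suppose that $|\mathcal S^*|>K/2$, $\Pr(\mathcal S=\mathcal S^*)\to1$, $\|\hl_0\|=O_p(n^{-1/2})$ and $T\ge\lfloor\log K/\log n\rfloor+1$. Then

(a) $\|\hl_{\mathcal ST}-\hl_{\mathcal S^*}\|=o_p(N^{-1/2})$;

(b) $\ell_{DEL_{\mathcal S}}(\bm\mu_0)$ converges in distribution to $\chi^2_{(d)}$.
\end{corollary}

Consistency of the selection is a hypothesis here. Verifying it for a particular rule is a separate problem, the subject of Theorem~4 of \citet{wang2024}, and we do not treat it.

\section{Discussions}\label{sec:disc}

The proof shows what each assumption is for. The condition on $K$ is equivalent to $N=O(n^{\beta/2})$. Together with the moment of order $\beta$, it makes every observation $o_p(\sqrt n)$ and every local second moment matrix consistent, simultaneously over the machines. This makes the local problems solvable. Heavy tails can still leave a few local Hessians much farther than $n^{-1/2}$ from the identity, as in Appendix~\ref{app:example}. Such machines enter the contraction factor with weight $1/K$ each, and the fourth moment controls their total contribution.

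\appendix
\section{Proof of the main results}\label{app:proofs}

\subsection{Preliminary Results}\label{app:prelim}

We need one uniform law of large numbers. It is a form of a classical result of \citet{baum1965}, and we prove it by truncation and an exponential bound, in the manner of \citet{fuk1971}.

\begin{lemma}\label{lem:lln}
Let $\xi_{i,j}$, $1\le i\le K$, $1\le j\le n$, be independent copies of a real random variable $\xi$ with $\E\xi=0$ and $\E|\xi|^p<\infty$, where $p\ge2$. If $N=O(n^p)$, then
\[
\max_{i,j}|\xi_{i,j}|=o_p(n)\qquad\text{and}\qquad\max_i\Big|\sum_{j=1}^n\xi_{i,j}\Big|=o_p(n).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. The first claim follows from
\[
\Pr\Big(\max_{i,j}|\xi_{i,j}|>\eta n\Big)\le N(\eta n)^{-p}\,\E\big[|\xi|^p\,\mathbf 1\{|\xi|>\eta n\}\big]\to0.
\]
Put $\zeta_{i,j}=\min(\xi_{i,j},\eta n)$ and $s=\log n/(2\eta n)$. By Taylor's formula, $e^u\le1+u+\sqrt n\,u^2$ for $u\le\frac12\log n$. Since $\E\zeta_{i,j}\le0$, this gives $\E e^{s\zeta_{i,j}}\le1+\sqrt n\,s^2\E\xi^2=1+o(1/n)$. By Markov's inequality,
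\[
\Pr\Big(\max_i\sum_{j=1}^n\zeta_{i,j}>2p\eta n\Big)\le Kn^{-p}\,[1+o(1/n)]^n=O(1/n).
\]
With probability tending to $1$, no $\xi_{i,j}$ is changed by the truncation. The same argument applies to $-\xi$, and $\eta$ is arbitrary, so the second claim follows.
\end{proof}

We also record two consequences of \eqref{eq:H}. Define the gradient steps
\[
h_i(\la)=\la-\nabla g_i(\la),\qquad h(\la)=\la-\nabla g(\la)=\frac1K\sum_{i=1}^Kh_i(\la),
\]
and put $\bar\eps=K^{-1}\sum_i\eps_i$. First, the Jacobian of $h_i$ is $\I-\nabla^2g_i$, so on $\B(\bm0,r)$ the map $h_i$ is $\eps_i$-Lipschitz and $h$ is $\bar\eps$-Lipschitz. Second,
\begin{equation}\label{eq:hess}
\nabla^2g_i(\la)=\frac1n\sum_{j=1}^n\frac{\X_{i,j}\X_{i,j}^\top}{(1+\la^\top\X_{i,j})^2}
\end{equation}
is nonsingular at $\bm0$. Thus the observations on each machine span $\mathbb R^d$, and $g_i$ is strictly convex on its whole domain, which is open and convex. A stationary point of $g$, or of a local objective in Algorithm~\ref{alg}, is therefore its unique global minimizer.

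\subsection{Proof of Lemma \ref{lem:hessian}}

Put
\[
\mathbf S_i=\frac1n\sum_{j=1}^n\X_{i,j}\X_{i,j}^\top,\qquad W_i=\frac1n\sum_{j=1}^n\|\X_{i,j}\|^3,\qquad \eps_i=\|\mathbf S_i-\I\|_F+6rW_i.
\]
Since $n=N/K$, condition \eqref{eq:cond} gives $N=O(n^{\beta/2})$. Apply Lemma~\ref{lem:lln} with $p=\beta/2$ to each entry of $\X_{i,j}\X_{i,j}^\top-\I$. We obtain
\[
M:=\max_{i,j}\|\X_{i,j}\|=o_p(\sqrt n),\qquad\max_i\|\mathbf S_i-\I\|_F=o_p(1).
\]
In particular, $rM=o_p(1)$ and $V:=\max_i\operatorname{tr}\mathbf S_i=O_p(1)$.

(a) On the event $rM\le1/2$, we have $|\la^\top\X_{i,j}|\le1/2$ for all $i,j$ and all $\la\in\B(\bm0,r)$, so every $g_i$ is finite on that ball. For $|u|\le1/2$,
\[
\big|(1+u)^{-2}-1\big|=\frac{2+u}{(1+u)^2}\,|u|\le6|u|.
\]
Hence \eqref{eq:hess} gives $\|\nabla^2g_i(\la)-\mathbf S_i\|\le6rW_i$, which proves (a).

(b) Since $W_i\le MV$, we have $\max_i\eps_i\le\max_i\|\mathbf S_i-\I\|_F+6rMV=o_p(1)$.

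(c) Summing the variances of the entries gives $\E\|\mathbf S_i-\I\|_F^2\le n^{-1}\E\|\X_{1,1}\|^4$. The Cauchy--Schwarz inequality gives $W_i^2\le Vn^{-1}\sum_j\|\X_{i,j}\|^4$. Therefore
\[
\frac1K\sum_{i=1}^K\eps_i^2\le\frac2K\sum_{i=1}^K\|\mathbf S_i-\I\|_F^2+72r^2V\cdot\frac1N\sum_{i,j}\|\X_{i,j}\|^4=O_p(n^{-1}),
\]
by Markov's inequality applied to each of the two averages. \qed

\subsection{Proof of Lemma \ref{lem:round}}

We have $h(\hl^*)=\hl^*$, and the stationary points of the $i$-th local objective are the fixed points of
\[
F_i(\la)=h_i(\la)-h_i(\hl_t)+h(\hl_t).
\]
Let $\rho=\|\hl_t-\hl^*\|$. For $\la\in\B(\hl^*,\rho)\subseteq\B(\bm0,r)$,
\begin{equation}\label{eq:local}
\|F_i(\la)-\hl^*\|\le\|h_i(\la)-h_i(\hl_t)\|+\|h(\hl_t)-h(\hl^*)\|\le(2\eps_i+\bar\eps)\rho\le\rho.
\end{equation}
So $F_i$ maps $\B(\hl^*,\rho)$ into itself and is $\frac13$-Lipschitz there. By Banach's theorem it has a fixed point in this ball. That point is the unique minimizer $\hl^{(i)}_{t+1}$, and by \eqref{eq:local} it lies within $(2\eps_i+\bar\eps)\rho$ of $\hl^*$.

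Now average the equations $\hl^{(i)}_{t+1}=F_i(\hl^{(i)}_{t+1})$ over $i$. The terms containing $\hl_t$ cancel, leaving $\hl_{t+1}=K^{-1}\sum_ih_i(\hl^{(i)}_{t+1})$. Since also $\hl^*=K^{-1}\sum_ih_i(\hl^*)$,
\[
\|\hl_{t+1}-\hl^*\|\le\frac1K\sum_{i=1}^K\eps_i\,\|\hl^{(i)}_{t+1}-\hl^*\|\le\frac1K\sum_{i=1}^K\eps_i(2\eps_i+\bar\eps)\,\rho\le q\rho.
\]
The last step uses $\bar\eps^{\,2}\le K^{-1}\sum_i\eps_i^2$. \qed

\subsection{Proof of Theorem \ref{thm:DEL}}

We first locate $\hl^*$. The sample mean $\Xb=N^{-1}\sum_{i,j}\X_{i,j}$ equals $h(\bm0)$ and is $O_p(N^{-1/2})$. Apply Lemma~\ref{lem:hessian} with $r=2\|\Xb\|$. On the event \eqref{eq:H}, the contraction $h$ maps $\B(\bm0,r)$ into itself, because $\|h(\la)\|\le r/2+r/3$. Its fixed point is the unique minimizer $\hl^*$ of $g$, and
\begin{equation}\label{eq:star}
\|\hl^*-\Xb\|=\|h(\hl^*)-h(\bm0)\|\le\bar\eps r=o_p(N^{-1/2}).
\end{equation}

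Apply Lemma~\ref{lem:hessian} again, now with $r=\|\hl^*\|+\|\hl_0-\hl^*\|=O_p(n^{-1/2})$, and use the corresponding $\eps_i$ from here on. On the event \eqref{eq:H}, Lemma~\ref{lem:round} applies at $t=0$. As it never increases the error, it applies at every $t$ by induction. Thus, with probability tending to $1$, all iterates are well defined, lie in $\B(\bm0,r)$, and satisfy
\begin{equation}\label{eq:rate}
\|\hl_t-\hl^*\|\le q^t\,\|\hl_0-\hl^*\|\quad\text{for all }t\ge1,\qquad\text{where }q=O_p(n^{-1}).
\end{equation}

(a) The condition on $T$ gives $T\ge1$ and $K\le n^T$. With probability tending to $1$ we have $\sqrt n\,q\le1$, and then
\[
\sqrt N\,\|\hl_T-\hl^*\|\le(\sqrt n\,q)^T\sqrt n\,\|\hl_0-\hl^*\|\le\sqrt n\,q\cdot O_p(1)=o_p(1).
\]

(b) By (a) and \eqref{eq:star}, $\hl_T=\Xb+o_p(N^{-1/2})$. Since $g(\bm0)=0$ and $\nabla g(\bm0)=-\Xb$, Taylor's formula and \eqref{eq:H} give
\[
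\Big|\,2g(\hl_T)+2\hl_T^\top\Xb-\|\hl_T\|^2\Big|\le\bar\eps\,\|\hl_T\|^2=o_p(N^{-1}).
\]
Consequently,
\[
\ell_{DEL}(\bm\mu_0)=-2Ng(\hl_T)=N\|\Xb\|^2-N\|\hl_T-\Xb\|^2+o_p(1)=N\|\Xb\|^2+o_p(1),
\]
which converges in distribution to $\chi^2_{(d)}$ by the central limit theorem. \qed

\subsection{Proof of Corollaries \ref{cor:rounds} and \ref{cor:byz}}

The condition on $T$ was used only to deduce (a) from \eqref{eq:rate}. In case (i) of Corollary~\ref{cor:rounds}, \eqref{eq:rate} gives $\sqrt N\|\hl_T-\hl^*\|=O_p(\sqrt K\,n^{-T})=o_p(1)$. In case (ii), \eqref{eq:star} and \eqref{eq:rate} give $\sqrt N\|\hl_T-\hl^*\|\le q\sqrt N\|\hl^*\|=O_p(n^{-1})$.

For Corollary~\ref{cor:byz}, consider the algorithm run on $\mathcal S^*$. Since $K/2<|\mathcal S^*|\le K$, the growth condition and the condition on $T$ hold with $|\mathcal S^*|$ and $n|\mathcal S^*|$ in place of $K$ and $N$. The condition on $\hl_0$ holds by \eqref{eq:star}. Theorem~\ref{thm:DEL} therefore applies to this run, which coincides with the run on $\mathcal S$ with probability tending to $1$. \qed

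\section{An example on the uniform rate}\label{app:example}

This appendix is not used in the proofs above. Lemma~1(b) of \citet{wang2024} asserts that, under \eqref{eq:cond} and with probability tending to $1$,
\[
\max_i\|\nabla^2g_i(\la)-\nabla^2g(\la)\|\le C_2\sqrt{\log K/n}\qquad\text{on }\B(\hl^*,C_1n^{-1/2}),
\]
for some constants $C_1,C_2>0$. We show that this bound can fail.

Take $d=1$ and $K=n$. Let $X_{1,1}$ be symmetric with $\Pr(|X_{1,1}|>x)=x^{-5}$ for $x\ge1$, and denote its variance by $\sigma^2$. Then \eqref{eq:cond} holds with $\beta=4$. Put $u=n^{3/4}$, and let $A_j$ be the event that
\[
X_{1,j}^2>u,\qquad\max_{l\ne j}X_{1,l}^2\le u,\qquad\sum_{l\ne j}(X_{1,l}^2-\sigma^2)\ge-u/4.
\]
The first condition has probability $n^{-15/8}$ and is independent of the other two. Those hold with probability tending to $1$, by the union bound and Chebyshev's inequality. The events $A_1,\ldots,A_n$ are disjoint, and for large $n$ each implies $g_1''(0)-\sigma^2\ge n^{-1/4}/2$. So for large $n$ this inequality has probability at least $n^{-7/8}/2$.

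The $n$ machines are independent, so with probability tending to $1$ the inequality holds on at least one of them. Since $g''(0)-\sigma^2=O_p(n^{-1})$, it follows that
\[
\Pr\Big(\max_i|g_i''(0)-g''(0)|\ge n^{-1/4}/3\Big)\to1.
\]
Finally, $\widehat\lambda^*=O_p(n^{-1})$ by \eqref{eq:star}, so $0\in\B(\widehat\lambda^*,C_1n^{-1/2})$ with probability tending to $1$. The asserted bound thus fails for every choice of $C_1$ and $C_2$, although Theorem~\ref{thm:DEL} holds for this distribution.

\end{document}
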